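\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\check{H}}
\newcommand{\vN}{v_\mathrm{N}}
\newcommand{\vL}{v_\mathrm{L}}
\newcommand{\yd}{y_\mathrm{d}}
\newcommand{\xd}{\xi_\mathrm{d}}
\newcommand{\xN}{\bar{\xi}_\mathrm{N}}
\newcommand{\Cw}{\mathcal{C}_\omega}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\title{\bf Exact Lyapunov redesign with a continuous control law -- \\ A Lipschitz barrier for finite-dimensional Filippov controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For trajectory tracking of a system in Byrnes-Isidori form, we determine when matched perturbations can be compensated exactly by a continuous control law.
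The perturbations obey a bound and a concave modulus of continuity on a subset of the state space only.
The controller may have any finite number of states, with time-varying and discontinuous (locally bounded, Filippov) dynamics.
We prove that no such controller compensates all these perturbations in finite time unless the modulus is Lipschitz.
The same holds for asymptotic tracking with bounded states and bounded, uniformly continuous external signals, if tracking is to persist under vanishing errors in the plant and controller signals.
Conversely, if a tube around the nominal solution lies in the given subset, two states suffice in the Lipschitz case, and countably many states give finite-time compensation for every modulus.
The proof of the barrier is topological: each sufficiently steep ramp that is compensated exactly adds a dimension to the reach set.
\end{abstract}

\section{Introduction}
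Lyapunov redesign comes in two forms, see Chapter~14 of \cite{Kha2002}.
The discontinuous design \cite{Gut1979} is insensitive to bounded matched perturbations, whereas the continuous design \cite{CorL1981} leaves a residual error.
Tietze, Wulff and Reger \cite{TieWR2025} extend the analysis to nonconstant references and perturbations that are bounded only locally.
They obtain practical tracking by continuous control and recover exact tracking in the discontinuous limit.
This raises the question of how far exactness can be retained by a continuous law if the controller is allowed to be dynamic.

Smooth finite-dimensional regulators are not robustly exact under unstructured perturbations \cite{BinAM2023}.
The known remedy is to integrate a discontinuous term, as in the super-twisting algorithm \cite{Lev1993,Lev1998,MorO2012}, which compensates Lipschitz perturbations, or in \cite{XiaDQC2004}.
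For H\"older perturbations, fractional-order controllers have been proposed \cite{MunPS2017}, which are infinite-dimensional.
If the control is a Lipschitz function of states that move at bounded speed, then clearly only Lipschitz perturbations can be compensated.
Sliding mode control laws, however, are typically not Lipschitz, and for a merely continuous law this argument fails: two states of bounded speed can generate every signal of a H\"older ball on a bounded interval (Remark~\ref{rem:generator}).
To our knowledge, it has not been decided whether further states and non-Lipschitz nonlinearities can enlarge the class of perturbations that is compensated by feedback.

\textbf{Contribution:}
We show that they cannot take it to any non-Lipschitz modulus of continuity.
The result covers all finite-dimensional controllers with locally bounded Filippov dynamics and a continuous output, including adaptive ones, without any assumption of homogeneity or smoothness.
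It applies to insensitivity on an arbitrarily short interval, to compensation in finite time, and to asymptotic tracking with bounded signals that tolerates vanishing errors (Definition~\ref{def:exact}).
It also applies to finite-time exact differentiators.
For initial states that admit a tube, which include all those certified in \cite{TieWR2025}, the barrier is sharp in two respects.
A super-twisting redesign, which is known in essence \cite{ChaKB2015}, attains the Lipschitz case, and an explicit controller with countably many states is exact in finite time for every modulus.
The proof combines the acyclicity of solution sets of differential inclusions \cite{Dei1992,Gor2006} with a classical idea of dimension theory, namely that a cycle of top dimension cannot be deformed off its carrier, cf.~\cite{BinB1965}.
A different topological obstruction for Filippov feedback, concerning stabilisation, is given in \cite{Rya1994}.

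\textbf{Structure:}
Section~\ref{sec:problem} specifies the perturbations, the controllers and the notions of exactness.
Section~\ref{sec:main} proves the barrier and its sharpness, and Section~\ref{sec:example} discusses an example.
The Appendix states the standard results that we use.

\section{Problem Definition}\label{sec:problem}
As in \cite{TieWR2025}, the process is
\begin{subequations}\label{eq:system}
\begin{align}
\dot{\xi} &= A\,\xi + B\big(a(\xi,\eta) + b(\xi,\eta)\,u + \Delta(\xi,\eta,t)\big),\\
\dot{\eta} &= q(\xi,\eta), \label{eq:internal}\\
y &= \xi_1,
\end{align}
\end{subequations}
where $\xi(t)\in\R^{n_\xi}$, $n_\xi\ge1$, and $\eta(t)\in\R^{n_\eta}$, $n_\eta\ge0$, and the initial state $(\xi_0,\eta_0)$ is given.
The pair $(A,B)$ describes an integrator chain with scalar input, $a$ and $b$ are continuous, $b$ does not vanish, and $q$ is locally Lipschitz.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at zero and only there.
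Let
\begin{align*}
L_\omega \coloneqq \lim_{s\downarrow0}\omega(s)/s=\sup_{s>0}\omega(s)/s\in(0,\infty].
\end{align*}
We call $\omega$ \emph{Lipschitz} if $L_\omega<\infty$.
Fix $\delta>0$ and bounded open sets $\mathcal{D}\subset\R^{n_\xi}$ and $\mathcal{P}\subset\R^{n_\eta}$.
The class $\Cw$ consists of all continuous $\Delta$ with
\begin{align}\label{eq:class}
|\Delta(p)|\le\delta,\qquad |\Delta(p)-\Delta(p')|\le\omega(\|p-p'\|)
\end{align}
for all $p,p'\in\mathcal{D}\times\mathcal{P}\times[0,\infty)$.
No bound is imposed outside this set.

The reference $\yd$ is of class $C^{n_\xi}$ and is bounded together with these derivatives.
Write $\xd=[\yd,\dots,\yd^{(n_\xi-1)}]^\top$ and $\bar\xi=\xi-\xd$, and apply
\begin{align}\label{eq:u}
u=b^{-1}(\xi,\eta)\big(-a(\xi,\eta)+\yd^{(n_\xi)}+\vN(\bar\xi)+\vL\big).
\end{align}
Here $\vN$ is locally Lipschitz and the origin of the nominal dynamics
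\begin{align}\label{eq:nominal}
\dot{\bar\xi}=A\,\bar\xi+B\,\vN(\bar\xi)
\end{align}
is globally asymptotically stable. In particular, $\vN(0)=0$.

A \emph{Filippov map} is an upper semicontinuous set-valued map with nonempty, compact, convex values.
Continuous functions and Filippov regularisations of locally bounded measurable functions are of this type \cite{Fil1988}.
We admit every redesign component of the form
\begin{align}\label{eq:controller}
\dot z\in F\big(x,\theta(t)\big),\quad z(0)=z_0,\qquad \vL=h\big(x,\theta(t)\big),
\end{align}
where $z(t)\in\R^N$ for some finite $N$, $x=(\bar\xi,\eta,z)\in\R^m$, $F$ is a Filippov map, and $h$ is continuous.
The continuous vector signal $\theta$ collects what is known to the controller.
It contains $\xd$ and may contain $\yd^{(n_\xi)}$, future values of the reference, time-varying gains, or $t$ itself.
The whole design may depend on $\omega$, $\delta$, the reference and the initial state.

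\begin{definition}[Exactness]\label{def:exact}
With respect to $\Cw$, the controller \eqref{eq:controller} is
\begin{itemize}
\item[(E1)] \emph{insensitive} if there is $T>0$ such that, for every $\Delta\in\Cw$ with $\Delta(\xi_0,\eta_0,0)=0$, every solution satisfies $\vL=-\Delta$ for $t\le T$;
\item[(E2)] \emph{exact in finite time} if, for every $\Delta\in\Cw$, every maximal solution exists on $[0,\infty)$ and satisfies $\vL=-\Delta$ from some time on, which may depend on the solution;
\item[(E3)] \emph{robustly asymptotically exact} if $\theta$ is bounded and uniformly continuous and there is $\bar e>0$ with the following property.
For every $\Delta\in\Cw$ and every measurable error $e$ with $\|e(t)\|\le\bar e$ and $e(t)\to0$ that is added to the argument $(x,\theta)$ of $F$ and $h$, every maximal solution exists on $[0,\infty)$, is bounded, and satisfies $y(t)-\yd(t)\to0$.
\end{itemize}
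\end{definition}

In the absence of errors, $y=\yd$ on an interval of positive length implies $\bar\xi=0$ and hence $\vL=-\Delta$ on that interval.
Thus, exact output tracking in finite time implies (E2).
For $\xi_0=\xd(0)$, property (E1) says that the solution stays on the reference, as it does under the discontinuous redesign.
Our aim is to characterise the moduli for which these properties can be achieved.

\begin{rem}[Signal Generation]\label{rem:generator}
The functions on $[0,1]$ with bound $\delta$ and modulus $\omega$ form a compact metric space.
This space is the image of the Cantor set under a continuous map $c\mapsto d_c$.
Extend $h(z_1,z_2)\coloneqq d_{z_2}(z_1)$ continuously to $\R^2$.
Then $\dot z_1=1$, $\dot z_2=0$ generates each of these functions from a suitable initial state.
Hence no barrier follows from the regularity or the number of the signals that \eqref{eq:controller} can produce.
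\end{rem}

\section{Main Results}\label{sec:main}
We begin with the response of the closed loop to steep ramps and deduce the barrier from it.
We then give the two designs that show sharpness and close with two special cases.

\subsection{Closed Loop and Ramp Perturbations}
The closed loop \eqref{eq:system}, \eqref{eq:u}, \eqref{eq:controller} is
\begin{subequations}\label{eq:closed}
\begin{align}
\dot{\bar\xi}&=A\,\bar\xi+B\big(\vN(\bar\xi)+\vL+\Delta\big),\qquad
\dot\eta=q(\xd+\bar\xi,\eta), \label{eq:closed_process}\\
\dot z&\in F(x,\theta),\qquad \vL=h(x,\theta).
\end{align}
\end{subequations}
For a perturbation $\Delta=d(t)$, it has the form
\begin{align}\label{eq:general}
\dot x\in G\big(x,t,d(t)\big)
\end{align}
with a Filippov map $G$.
Exact compensation means that the continuous function $\hat d(x,t)\coloneqq-h(x,\theta(t))$ reproduces $d$ along the solution.

Let $\Hc_k$ denote \v{C}ech homology with rational coefficients.
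A compact set is \emph{acyclic} if it has the homology of a point.
For compact sets $Z\subseteq X$, the condition $\Hc_k(X,Z)\neq0$ certifies that $X$ has dimension at least $k$.
The following lemma is the key step.
It uses the properties (i)--(v) listed in Lemma~\ref{lem:homology} of the Appendix.

\begin{lemma}[Growth of Dimension]\label{lem:growth}
Let $\hat d:\R^l\to\R$ be continuous and bounded, let $C>0$, and let $Z\subseteq X\subset\R^l$ be compact with $\Hc_k(X,Z)\neq0$.
Then there is $L>0$ such that the following holds for every $\tau>0$.
Let $\mathcal{S}$ be a compact set of $C$-Lipschitz paths $p:[0,\tau]\to\R^l$ that start in $X$.
Assume that the paths starting at any given point of $X$ form a nonempty acyclic set and that
\begin{align}\label{eq:steep}
\hat d(p(t))=\hat d(p(0))+L\,t\qquad\text{for all } p\in\mathcal{S},\ t\in[0,\tau].
\end{align}
Then the compact set $Y=\{p(t)\mid p\in\mathcal{S},\ t\in[0,\tau]\}$ has a compact subset $Z'$ with $\Hc_{k+1}(Y,Z')\neq0$.
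\end{lemma}
\begin{proof}
Let $|\hat d|\le\bar d$ and $0\ne\sigma\in\Hc_k(X,Z)$.
By (iii), there is $\varrho>0$ such that $\sigma$ has a nonzero image in $\Hc_k(X,Z_\varrho)$, where $Z_\varrho=\{p\in X\mid\dist(p,Z)\le\varrho\}$ and $\dist(p,\emptyset)=\infty$.
Choose $K>2\bar d/\varrho$ and set
\begin{align*}
\psi(p)\coloneqq K\min\{\dist(p,Z),\varrho\}-\hat d(p),\qquad L\coloneqq KC+1.
\end{align*}
The first term of $\psi$ is $K$-Lipschitz. Thus, \eqref{eq:steep} yields
\begin{align}\label{eq:descent}
\psi(p(t))\le\psi(p(0))-t\qquad\text{for all } p\in\mathcal{S},\ t\in[0,\tau].
\end{align}

Let $X_s$ and $Y_s$ be the subsets of $X$ and $Y$ on which $\psi\le s$.
The choice of $K$ gives $Z\subseteq X_{\bar d}\subseteq Z_\varrho$.
For $s\ge\bar d$, let $\sigma_s$ be the image of $\sigma$ in $\Hc_k(X,X_s)$.
Then $\sigma_{\bar d}\neq0$, whereas $\sigma_s=0$ for large $s$ because $X_s=X$.
Hence we can fix $s\ge\bar d$ with
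\begin{align*}
\sigma_s\neq0,\qquad\sigma_{s+\tau}=0.
\end{align*}
By the exact sequence of the triple $(X,X_{s+\tau},X_s)$, the class $\sigma_s$ comes from $\Hc_k(X_{s+\tau},X_s)$.

Let $\mathcal{S}'$ and $\mathcal{S}''$ consist of the paths in $\mathcal{S}$ that start in $X_{s+\tau}$ and $X_s$, respectively, and let $\pi_t(p)=p(t)$.
By (v), the map $\pi_0:(\mathcal{S}',\mathcal{S}'')\to(X_{s+\tau},X_s)$ induces an isomorphism in homology.
By \eqref{eq:descent}, the maps $\pi_t$ form a homotopy of maps of pairs $(\mathcal{S}',\mathcal{S}'')\to(Y,Y_s)$, and $\pi_\tau$ sends all of $\mathcal{S}'$ into $Y_s$.
Therefore, the inclusion $(X_{s+\tau},X_s)\subseteq(Y,Y_s)$ induces the zero map, so that $\sigma_s$ is mapped to zero in $\Hc_k(Y,Y_s)$.

Finally, let $Z'=X\cup Y_s\subseteq Y$.
Since $X\cap Y_s=X_s$, property (ii) identifies $\Hc_k(X,X_s)$ with $\Hc_k(Z',Y_s)$.
Thus, the second map of the exact sequence
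\begin{align*}
\Hc_{k+1}(Y,Z')\longrightarrow\Hc_k(Z',Y_s)\longrightarrow\Hc_k(Y,Y_s)
\end{align*}
has $\sigma_s\ne0$ in its kernel, and $\Hc_{k+1}(Y,Z')\neq0$ follows.
\end{proof}

It is essential that $L$ does not depend on $\tau$: the ramp has to be steep, but it may be as short as we please.
A \emph{ramp signal} starting at $t_0$, with slopes $L_1,\dots,L_k>0$ and durations $\tau_1,\dots,\tau_k\ge0$, is the continuous function that vanishes up to $t_0$, then rises with slope $L_1$ for the time $\tau_1$, then with slope $L_2$ for the time $\tau_2$, and so on, and is constant after the last ramp.

\begin{thm}[Ramp Test]\label{thm:ramp}
Consider \eqref{eq:general} on $\R^m$ with any Filippov map $G$ and any initial condition $x(t_0)=x_0$.
Let $\hat d:\R^m\times\R\to\R$ be continuous and let $\bar\tau:(0,\infty)\to(0,\infty)$ be arbitrary.
For every sufficiently small $T>0$, there are a ramp signal $d$ starting at $t_0$, with $m+2$ slopes $L_i$ and durations $\tau_i\le\bar\tau(L_i)$, and a solution $x$ on $[t_0,t_0+T]$ such that
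\begin{align*}
\hat d(x(t),t)\neq d(t)\qquad\text{for some } t\in[t_0,t_0+T].
\end{align*}
\end{thm}
\begin{proof}
Let $M=m+2$ and use the state $p=(x,t)\in\R^{m+1}$ with $\dot t=1$ and $p_0=(x_0,t_0)$.
In the arguments of $G$ and $\hat d$, replace $p$ by its projection onto the closed unit ball around $p_0$, and $d$ by its projection onto $[0,1]$.
Then $\hat d$ is bounded and $\|\dot p\|\le C$ for some constant $C$.
For $T\le1/C$ and signals with values in $[0,1]$, this changes neither the solutions from $p_0$ on $[t_0,t_0+T]$ nor the values of $\hat d$ along them.
Every solution on a shorter interval extends to this one.

Suppose that the assertion fails for such a $T$.
For $k=0,\dots,M$, we construct compact sets $Z_k\subseteq X_k\subset\R^{m+1}$ and, for $k\geq 1$, numbers $L_k,T_k>0$ with
\begin{align}\label{eq:durations}
T_k\le\min\{\bar\tau(L_k),\ T/M,\ 1/(ML_k)\},
\end{align}
such that
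\begin{itemize}
\item[a)] $\Hc_k(X_k,Z_k)\neq0$;
\item[b)] every point of $X_k$ is reached by a solution from $p_0$ at the end of the $k$th ramp of a signal with slopes $L_1,\dots,L_k$ and durations $\tau_i\le T_i$.
\end{itemize}
Start with $X_0=\{p_0\}$ and $Z_0=\emptyset$.

Given $(X_k,Z_k)$ with $k<M$, let $L_{k+1}$ be the slope from Lemma~\ref{lem:growth} and choose $T_{k+1}$ according to \eqref{eq:durations}.
Append the equation $\dot d=L_{k+1}$ to the inclusion for $p$, and consider all solutions of duration $T_{k+1}$ that start in the compact set $\{(p,\hat d(p))\mid p\in X_k\}$.
Such a solution is determined by its $p$-component.
By Lemma~\ref{lem:solutions}, these components form a compact set $\mathcal{S}$, and those with a given initial point form a nonempty acyclic set.

Take a path in $\mathcal{S}$.
By b), its initial point $p$ is reached from $p_0$ under a signal with $k$ ramps.
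By our supposition, which covers fewer than $M$ ramps since durations may be zero, the final value of that signal is $\hat d(p)$.
Concatenating the two solutions therefore gives a solution from $p_0$ for a signal with $k+1$ ramps.
By \eqref{eq:durations}, the supposition applies to this signal too, which yields \eqref{eq:steep}.
Hence Lemma~\ref{lem:growth} provides $(X_{k+1},Z_{k+1})=(Y,Z')$ satisfying a) and b).

For $k=M$, we obtain $\Hc_{m+2}(X_M,Z_M)\neq0$ for a compact pair in $\R^{m+1}$, which contradicts (iv).
\end{proof}

Note that $G$ may depend on $d$ in any way.
Thus, it does not help to measure the perturbation and feed it into the controller dynamics.

\subsection{The Lipschitz Barrier}
We now state the main result.

\begin{thm}\label{thm:barrier}
Let $L_\omega=\infty$.
Then, whatever the reference, the initial state and $\delta>0$, no controller \eqref{eq:controller} has any of the properties (E1), (E2) or (E3).
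\end{thm}
\begin{proof}
Let $M=m+2$.
Since $L_\omega=\infty$, for each $L>0$ we can choose $\bar\tau=\bar\tau(L)>0$ with
\begin{align}\label{eq:taubar}
ML\bar\tau\le\min\{\omega(\bar\tau),\delta\}.
\end{align}
On an interval of length $s$, a ramp of slope $L$ and duration at most $\bar\tau$ rises by at most $L\min\{s,\bar\tau\}$.
This is at most $\omega(s)/M$ because $\omega$ is concave and nondecreasing.
Hence the signals from Theorem~\ref{thm:ramp} have modulus $\omega$ and values in $[0,\delta]$.

A \emph{burst} consists of such a signal on $[t_0,t_0+T]$, $T\le1$, followed by its mirror image on $[t_0+T,t_0+2T]$, and is zero elsewhere.
It has modulus $\omega$, being the composition of the ramp signal with a $1$-Lipschitz function.
A succession of bursts and pauses is the pointwise supremum of its bursts.
It therefore defines a perturbation $\Delta=d(t)$ in $\Cw$.

\emph{(E1).}
Apply Theorem~\ref{thm:ramp} at $t_0=0$ with $T$ sufficiently small.

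\emph{(E2).}
Suppose that (E2) holds.
Assume that a succession of bursts and a solution have been constructed on $[0,3j]$.
Theorem~\ref{thm:ramp}, applied at $t_0=3j$ and $x_0=x(3j)$, gives a further burst and a continuation of the solution with $\vL\neq-\Delta$ at some time $t\in[3j,3j+1]$.
If $d=0$ after this burst, then $\Delta\in\Cw$, so the solution extends to $3j+3$ by (E2).
By induction, we obtain one $\Delta\in\Cw$ and one solution with $\vL\neq-\Delta$ at arbitrarily large times, a contradiction.

\emph{(E3).}
Suppose that (E3) holds.
We first a) establish a uniformity property, then b) apply Theorem~\ref{thm:ramp} to a limit system, and finally c) transfer the resulting solution to the actual closed loop.

a) A \emph{run} consists of a finite succession $d$ of completed bursts and pauses, an error $e$ bounded by $\bar e$, and a corresponding solution $x$ from the given initial state, all on a compact interval starting at zero.
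By (E3), a solution can always be continued with $e=0$ through the remainder of a burst and through a pause.
For $0<\beta\le\bar e$, a \emph{$\beta$-extension} of a run is a run that continues it with $\|e\|\le\beta$.
A run is \emph{$(\epsilon,\beta)$-settled} if $|y-\yd|\le\epsilon$ on the added interval of each of its $\beta$-extensions.

For every run $R$ and all $\epsilon>0$ and $\beta\in(0,\bar e]$, some $\beta$-extension of $R$ is $(\epsilon,\beta')$-settled for some $\beta'>0$.
Otherwise, we could extend $R$ repeatedly, in the $j$th step by a pause of length one and a $(\beta/j)$-extension on which $|y-\yd|$ exceeds $\epsilon$.
The result would contradict (E3).

Starting with the run $R_0$ of length zero and $\beta_0=\bar e$, we thus find runs $R_j$ of length $t_j\ge j$ and numbers $0<\beta_j\le\beta_{j-1}/2$ such that $R_j$ is a $\beta_{j-1}$-extension of $R_{j-1}$ and is $(1/j,\beta_j)$-settled.
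Their union has $\Delta\in\Cw$ and $e(t)\to0$, so its solution $x$ is bounded.

b) By the Arzel\`a--Ascoli theorem, along a subsequence, $x(t_i)\to x_0^*$ and $\theta(t_i+\cdot)\to\theta^*$ uniformly on $[0,1]$.
Consider \eqref{eq:closed} without errors and with $\theta$, including its component $\xd$, replaced by $\theta^*$.
Theorem~\ref{thm:ramp} gives a ramp signal $d^*$ and a solution $x^*=(\bar\xi^*,\eta^*,z^*)$ from $x_0^*$ on some interval $[0,T]$, $0<T\le1$, such that $\vL^*\coloneqq h(x^*,\theta^*)$ is not identical to $-d^*$.
Then $\bar\xi_1^*$ does not vanish identically, as observed after Definition~\ref{def:exact}.
Fix $j$ with $\max_{[0,T]}|\bar\xi_1^*|>1/j$.

c) For large $i\ge j$ in the subsequence, continue $R_i$ as follows.
For $t\in[0,T]$, set
\begin{align*}
d(t_i+t)=d^*(t),\qquad z(t_i+t)=z(t_i)+z^*(t)-z^*(0),
\end{align*}
and let $(\bar\xi,\eta)$ solve \eqref{eq:closed_process} with the signal $\vL(t_i+t)=\vL^*(t)$.
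Since $\vN$ and $q$ are locally Lipschitz, this solution exists up to $t_i+T$ for large $i$, and $x(t_i+\cdot)\to x^*$ uniformly as $i\to\infty$.
By construction, it solves the closed loop with the error
\begin{align*}
e(t_i+t)=\big(x^*(t),\theta^*(t)\big)-\big(x(t_i+t),\theta(t_i+t)\big).
\end{align*}
For large $i$, we have $\|e\|\le\beta_j$ on $[t_i,t_i+T]$ and $|y-\yd|>1/j$ somewhere on this interval.
Completing the burst with $e=0$ yields a $\beta_j$-extension of $R_j$, which contradicts that $R_j$ is $(1/j,\beta_j)$-settled.
\end{proof}

The perturbations in the proof are piecewise linear in time and independent of the state, so they are admissible in \cite{TieWR2025}.
For (E1) and (E2), neither $z$ nor $\theta$ has to be bounded.
Thus, adaptive or time-varying gains that grow without bound as $t\to\infty$ do not yield exactness in finite time.

\begin{rem}[Unique Solutions]
Assume that \eqref{eq:closed} with $\Delta=d(t)$ has unique forward solutions for all initial states and all continuous $\theta$ and $d$.
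Then Theorem~\ref{thm:barrier} also holds when (E3) is required for $e=0$ only.
Indeed, use runs without errors.
In step c), the solutions from $x(t_i)$ can only accumulate at solutions of the limit system \cite{Fil1988}, so they converge to $x^*$.
Without uniqueness, we do not know whether the errors in (E3) can be omitted.
\end{rem}

\begin{rem}[Scope]
Continuity of $h$ is needed, as the discontinuous redesign shows.
Asymptotic tracking can also be obtained from a boundary layer that shrinks to zero \cite{Qu1998}; its unbounded gain is excluded in (E3).
Controllers with resets, delayed states or locally unbounded right-hand sides are not of the form \eqref{eq:controller}.
\end{rem}

\subsection{Control Design and Sharpness via Tubes}
Positive results require that the solution can be kept where \eqref{eq:class} holds.
Let $\xN$ be the solution of \eqref{eq:nominal} from $\xi_0-\xd(0)$.
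We say that the initial state \emph{admits a tube} if, for some $\varepsilon>0$,
\begin{align}\label{eq:tube}
\mathcal{T}(t)\coloneqq\big\{\xi\mid\|\xi-\xd(t)-\xN(t)\|\le\varepsilon\big\}\subset\mathcal{D}\qquad\text{for all } t\ge0,
\end{align}
and the solution of \eqref{eq:internal} from $\eta_0$ stays in $\mathcal{P}$ for as long as $\xi(t)\in\mathcal{T}(t)$.

Every initial state certified by the criterion of \cite{TieWR2025} admits a tube.
Indeed, the nominal solution lies in the Lyapunov tube used there, and hence in the open set $\mathcal{D}$.
It converges to $\xd$, and the Lyapunov tube eventually contains a ball of fixed radius around $\xd(t)$.
This gives \eqref{eq:tube}.
The invariance of $\mathcal{P}$ is shown there by input-to-state stability.

We use the following consequence of Lemma~\ref{lem:robust} for large times and of Gronwall's inequality on the remaining bounded interval.
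\begin{itemize}
\item[(S)] There is $\rho_0>0$ such that a solution of \eqref{eq:nominal} with an additive input bounded by $\rho_0$ that is within $\rho_0$ of $\xN$ at some time in $[0,1]$ remains within $\varepsilon/4$ of $\xN$.
It tends to zero if the input does.
\end{itemize}

For Lipschitz moduli, we use the super-twisting algorithm on an integral sliding variable, as in \cite{ChaKB2015}.
Let $\Sgn$ be the sign function with $\Sgn(0)=[-1,1]$.
By \cite{Lev1998,MorO2012}, there are $k_1,k_2>0$ such that the origin of
\begin{align}\label{eq:sta}
\zeta_1'=-k_1|\zeta_1|^{1/2}\sgn\zeta_1+\zeta_2,\qquad \zeta_2'\in-k_2\Sgn\zeta_1+[-1,1]
\end{align}
is globally asymptotically stable and is reached in finite time.
With $s=\bar\xi_{n_\xi}-z_1$, $z_0=(\bar\xi_{n_\xi}(0),0)$ and a gain $\Lambda\ge1$, let
\begin{align}\label{eq:design_two}
\dot z_1=\vN(\bar\xi),\quad \dot z_2\in-k_2\Lambda\Sgn s,\quad \vL=-k_1|\Lambda s|^{1/2}\sgn s+z_2.
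\end{align}

\begin{thm}\label{thm:two}
Let $L_\omega<\infty$ and let the initial state admit a tube.
For sufficiently large $\Lambda$, the controller \eqref{eq:design_two} keeps $\xi(t)$ in $\mathcal{T}(t)$ and satisfies (E1), (E2) and (E3).
\end{thm}
\begin{proof}
Take $\theta=\xd$ and $\bar e\le1/\Lambda$.
Let $d(t)=\Delta(\xi(t),\eta(t),t)$ and $\zeta=(\Lambda s,z_2+d)$, so that $\|\zeta(0)\|\le\delta$.
Let $c=\kappa(\delta,0)+1$, where $\kappa$ is given by Lemma~\ref{lem:robust} for \eqref{eq:sta}.
Consider the maximal initial interval on which
\begin{align}\label{eq:bootstrap}
\|\zeta\|<c+1,\qquad\|\bar\xi-\xN\|<\varepsilon.
\end{align}
There, $(\xi,\eta)\in\mathcal{D}\times\mathcal{P}$ and $|\vL+d|\le k_1\sqrt{c+3}+c+2$.
Hence $\dot\xi$ and $\dot\eta$ are bounded independently of $\Lambda$.
By \eqref{eq:class}, $d$ has a Lipschitz constant $\Lambda_0$ that is independent of $\Lambda$ and $\Delta$.

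The variable $\tilde\xi=\bar\xi-Bs$ starts at $\xN(0)$ and satisfies $\dot{\tilde\xi}=A\bar\xi+B\dot z_1$.
This is \eqref{eq:nominal} with an additive input of order $|s|+\|e\|$, and thus of order $1/\Lambda$.
Fix $\Lambda\ge\Lambda_0$ so large that this input is bounded by $\rho_0$ and $|s|\le\varepsilon/4$.
Then (S) gives $\|\bar\xi-\xN\|\le\varepsilon/2$.

In the time $\Lambda t$, the variable $\zeta$ solves \eqref{eq:sta}, inflated as in Lemma~\ref{lem:robust} by a radius of order $\Lambda\|e\|$.
For sufficiently small $\bar e$, the lemma gives $\|\zeta\|\le c$.
Hence \eqref{eq:bootstrap} holds for all $t\ge0$ and the solution is bounded.
If $e\to0$, then $\zeta\to0$ by Lemma~\ref{lem:robust} and $\bar\xi\to0$ by (S), which is (E3).
If $e=0$, then $\zeta$ vanishes after a finite time, and from the start if $d(0)=0$.
As $\zeta=0$ implies $\vL=-d$, we obtain (E2) and (E1).
\end{proof}

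\begin{corollary}\label{cor:iff}
Let the initial state admit a tube.
For each of the properties (E1), (E2) and (E3), a controller \eqref{eq:controller} with this property exists if and only if $\omega$ is Lipschitz.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:barrier} and~\ref{thm:two}.
\end{proof}

The map $F$ in \eqref{eq:design_two} is discontinuous, and we leave open whether this can be avoided with finitely many states.
With countably many states, both the discontinuity and the barrier disappear.
Let $\sat_c$ be the projection onto $[-c,c]$ and $\hat d_0=0$.
For gains $\lambda_k>0$, $k\ge1$, consider the bank of disturbance observers
\begin{subequations}\label{eq:design_bank}
\begin{gather}
\dot z_k=\vN(\bar\xi)+\vL+\hat d_k,\qquad \hat d_k=\sat_\delta\big(\lambda_k(\bar\xi_{n_\xi}-z_k)\big),\\
\vL=-\sum_{k=1}^\infty\sat_{c_k}\big(\hat d_k-\hat d_{k-1}\big),\qquad c_k=6\,\delta\,2^{-k},
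\end{gather}
\end{subequations}
with $z_k(0)=\bar\xi_{n_\xi}(0)$.
The series converges uniformly.
Thus, the output and the right-hand sides are continuous in the product topology and, for bounded $\bar\xi$, are bounded uniformly in $k$.
Solutions exist by Peano's construction and a diagonal argument.

\begin{thm}\label{thm:bank}
Let $\omega$ be any modulus and let the initial state admit a tube.
For suitable gains $\lambda_k$, the controller \eqref{eq:design_bank} satisfies (E1) and (E2).
Moreover, $\xi(t)\in\mathcal{T}(t)$, $\bar\xi(t)\to0$, and the $z_k$ are bounded uniformly in $k$ and $t$.
\end{thm}
\begin{proof}
We have $|\vL|\le6\delta$.
While $\xi(t)\in\mathcal{T}(t)$, the speed of $(\xi,\eta,t)$ is therefore bounded by a constant $C$ that does not depend on the gains.
Hence $d(t)=\Delta(\xi(t),\eta(t),t)$ has the modulus $s\mapsto\omega(Cs)$.
There is also $T_0\in(0,1]$, independent of the gains and of $\Delta$, such that $\|\bar\xi-\xN\|\le\min\{\rho_0,\varepsilon/4\}$ on $[0,T_0]$.
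Choose $\lambda_k\ge1$ with
\begin{align}\label{eq:gains}
\omega(C/\lambda_k)\le2^{-k}\delta,\qquad \exp(-\lambda_kT_0)\le2^{-k}.
\end{align}

The variable $s_k=\bar\xi_{n_\xi}-z_k$ solves $\dot s_k=d-\sat_\delta(\lambda_ks_k)$ with $s_k(0)=0$.
In the tube, $|d|\le\delta$, so $|\lambda_ks_k|\le\delta$ and
\begin{align*}
\hat d_k(t)=\int_0^t\lambda_k\exp(-\lambda_kr)\,d(t-r)\,\mathrm{d}r.
\end{align*}
Extending $d$ by $d(0)$ to negative times and applying Jensen's inequality gives
\begin{align*}
|\hat d_k(t)-d(t)|\le\omega(C/\lambda_k)+|d(0)|\exp(-\lambda_kt).
\end{align*}
Thus, $|\hat d_k-d|\le2^{1-k}\delta$ for $t\ge T_0$, and for all $t\geq 0$ if $d(0)=0$.
This estimate also holds for $k=0$.
At these times, $|\hat d_k-\hat d_{k-1}|\le c_k$, so the series telescopes to $\vL=-d$.
From $T_0$ on, $\bar\xi$ therefore solves \eqref{eq:nominal}.
By (S), the solution never reaches the boundary of the tube and $\bar\xi\to0$.
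Finally, $|z_k|\le|\bar\xi_{n_\xi}|+\delta$.
\end{proof}

\subsection{Special Cases: Time-Invariant Perturbations and Differentiation}
While the output is moving, a dependence of $\Delta$ on the state acts like a dependence on time.
The next result applies, in particular, when the process starts on a reference with $\dot y_\mathrm{d}(0)\neq0$.

\begin{corollary}[Time-Invariant Perturbations]\label{cor:invariant}
Let $L_\omega=\infty$, $n_\xi\ge2$ and $\xi_2(0)\neq0$.
Then no controller \eqref{eq:controller} satisfies (E1), even if $\Cw$ is restricted to piecewise linear functions of $\xi_1$ alone.
\end{corollary}
\begin{proof}
Near the initial state, $r=\sgn(\xi_2(0))\,(\xi_1-\xi_1(0))$ satisfies $\dot r=|\xi_2|>0$.
Use $r$ as the independent variable and $(x,t)$ as the state.
That is, divide the right-hand side of the closed loop with $\Delta=d(r)$, augmented by $\dot t=1$, by $\max\{|\xi_2|,|\xi_2(0)|/2\}$.
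This gives an inclusion \eqref{eq:general} on $\R^{m+1}$ whose solutions, for small $r$, are reparametrised solutions of the closed loop.
Apply Theorem~\ref{thm:ramp}, using \eqref{eq:taubar} with $M=m+3$.
\end{proof}

The differentiator of \cite{Lev1998} is exact in finite time if the derivative to be estimated has a known Lipschitz constant.
No weaker modulus can replace this assumption.

\begin{corollary}[Differentiation]
Let $L_\omega=\infty$ and $k\ge1$.
Consider a system $\dot z\in F(z,f(t),t)$, $z(0)=z_0\in\R^N$, with a Filippov map $F$ and a continuous output $h(z,f(t),t)$.
Then there is $f\in C^k$, such that $f^{(k)}$ has bound $\delta$ and modulus $\omega$, for which some solution either escapes in finite time or has $h\neq f^{(k)}$ at arbitrarily large times.
\end{corollary}
\begin{proof}
Generate $f$ from $d=f^{(k)}$ by $k$ integrators with zero initial state.
Together with $z$, they form a system \eqref{eq:general}, and we take $\hat d=h$.
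The proof for (E2) in Theorem~\ref{thm:barrier} applies without change.
\end{proof}

\section{Illustrative Example}\label{sec:example}
We return to the example of \cite{TieWR2025}, where $n_\xi=2$, $a=0$, $b=1$, $q=-\eta+\xi_1$, $\mathcal{D}=(-1,1)^2$, $\delta=1$, $\vN=-\bar\xi_1-2\bar\xi_2$ and $\yd(t)=0.5\sin t$.

\subsection{Lipschitz Perturbations}
The perturbation $\Delta=\frac18(\xi_1^2+\xi_2^2)+\frac34\sin(5t)$ used there is unbounded on $\R^2$.
On $\mathcal{D}$, its gradient has norm at most $(\frac18+\frac{225}{16})^{1/2}<4$, so $\Delta\in\Cw$ for $\omega(s)=4s$.
By Theorem~\ref{thm:two}, two controller states turn the practical tracking of \cite{TieWR2025} into asymptotic tracking, for each initial state certified there.

\subsection{H\"older Perturbations}
Now let $\omega(s)=\sqrt s$.
A natural attempt is the output $\vL=-\sqrt{|z|}\sgn z$ of a single state with $|\dot z|\le1$.
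From $z=0$, the speed limit permits it to follow a ramp of any slope $L$ for the time $1/(2L^2)$, along $z=L^2t^2$.
Afterwards, the slope of $\vL$ is limited to $1/(2\sqrt z)$, and a second, steeper ramp cannot be followed.
Theorem~\ref{thm:ramp} shows that further states only postpone this failure.
Since $m=N+3$, every controller \eqref{eq:controller} with $N$ states fails to compensate some perturbation in $\Cw$ that consists of $N+5$ ramps.
As $\dot y_\mathrm{d}(0)=0.5$, Corollary~\ref{cor:invariant} shows that a solution starting on the reference can also be driven off it by a time-invariant perturbation that vanishes at the initial state.

In contrast, the gains $\lambda_k=4^k\max\{C,1/T_0\}$ satisfy \eqref{eq:gains}.
From each certified initial state, the controller \eqref{eq:design_bank} then compensates every $\Delta\in\Cw$ exactly for $t\ge T_0$.
By Theorem~\ref{thm:barrier}, no controller of the form \eqref{eq:controller} does so.

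\section*{Appendix}
We collect the standard results used above.

\begin{lemma}[\v{C}ech Homology, Chapters IX--X of \cite{EilS1952} and Chapter I of \cite{Gor2006}]\label{lem:homology}
On pairs of compact metric spaces, \v{C}ech homology with rational coefficients has the following properties.
\begin{itemize}
\item[(i)] It is homotopy invariant, and the homology sequence of a triple is exact.
\item[(ii)] For compact subsets $X,Z$ of a metric space, inclusion induces an isomorphism $\Hc_k(X,X\cap Z)\cong\Hc_k(X\cup Z,Z)$.
\item[(iii)] If compact sets $Z_j\subseteq X$ decrease to $Z$, then each nonzero class in $\Hc_k(X,Z)$ has a nonzero image in some $\Hc_k(X,Z_j)$.
\item[(iv)] If $X\subset\R^l$ and $k>l$, then $\Hc_k(X,Z)=0$.
\item[(v)] (Vietoris--Begle) A continuous surjection $\pi:S\to X$ with acyclic fibres induces isomorphisms $\Hc_k(S,\pi^{-1}(Z))\cong\Hc_k(X,Z)$.
\end{itemize}
\end{lemma}

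\begin{lemma}[Solution Sets \cite{Fil1988,Dei1992,Gor2006}]\label{lem:solutions}
Let $\Gamma$ be a bounded Filippov map on $\R^l$ and $\tau>0$.
The solutions of $\dot p\in\Gamma(p)$ on $[0,\tau]$ that start in a given compact set form a compact set in the uniform norm.
Those that start at a given point form a nonempty acyclic set.
\end{lemma}

\begin{lemma}[Robustness, Chapter 7 of \cite{GoeST2012}]\label{lem:robust}
Let the origin be globally asymptotically stable for $\dot\zeta\in\Gamma(\zeta)$, where $\Gamma$ is a Filippov map, and let $\mathbb{B}$ be the closed unit ball.
There is a class $\mathcal{KL}$ function $\kappa$ such that, for all $R,\epsilon>0$, there is $\rho>0$ for which every solution of
\begin{align*}
\dot\zeta\in\Gamma(\zeta+\rho\,\mathbb{B})+\rho\,\mathbb{B},\qquad\|\zeta(0)\|\le R,
\end{align*}
satisfies $\|\zeta(t)\|\le\kappa(\|\zeta(0)\|,t)+\epsilon$.
Consequently, a bounded solution tends to zero if the radius $\rho$ is replaced by a function of time that tends to zero.
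\end{lemma}

\end{document}
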